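# How Many Mixed Nodes Can a Blockmodel Hide? Sharp Detection Thresholds in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency in the mixed membership stochastic blockmodel for heterogeneous networks has been studied under the assumption that only $\sqrt n$ of the $n$ nodes are mixed. We determine when so few mixed nodes can be noticed at all. In our setting the numbers of types and communities are fixed, nodes are mixed independently, and mixed memberships follow a known exchangeable law. When the degree exceeds a constant and the mixed fraction is below a constant, the model can be consistently distinguished from the ordinary blockmodel if and only if an explicit quantity $I_n$ diverges. If moreover the degree diverges and is $o(\log n)$, the smallest sum of error probabilities is $2\Phi(-\sqrt{I_n}/2)+o(1)$. The lower bounds hold with all parameters known. They are attained by a test that knows neither the labels nor the relative connection probabilities. In particular, $\sqrt n$ mixed nodes are detectable exactly when the degree diverges. For two symmetric communities, any diverging number of evenly split nodes is detectable at some degrees too low for exact community recovery.

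**Keywords:** detection boundary, heterogeneous network, lower bound, mixed membership model, sparse mixture, stochastic blockmodel.

## 1 Introduction

In many networks most objects belong to one community and a few belong to several. The mixed membership stochastic blockmodel of Airoldi et al. (2008) allows for such objects, and Huang, Liu and Chen (2020) extended it to networks with several node types. Their consistency theorem assumes that $\lfloor\sqrt n\rfloor$ nodes are mixed and that the edge density satisfies $\rho\gg n^{-1/4}$.

That theorem concerns the proportion of mislabeled node pairs, to which $\sqrt n$ nodes contribute nothing in the limit. In the setting below, a method that gives every node a single label already makes this proportion vanish once $n\rho\to\infty$ (Lemma S.3). To go further, one must say something about the mixed nodes, and the least one could say is that they exist. We ask how few mixed nodes, and how sparse a network, still allow this conclusion.

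Several related problems have been studied. Jin and Ke (2017) gave minimax bounds for the average error of estimated memberships. Lei (2016) and Jin et al. (2025) developed general goodness-of-fit tests for blockmodels. Zhang and Amini (2022) built a test from the edge counts of held-out nodes to estimated communities, an idea we borrow. Their null theory requires a misclassification rate of $o(n^{-1/2})$. Dharmawan and Chin (2026) studied graded against hard membership in a Gaussian mixture.

Two papers on alternatives that affect few nodes are closest to ours. Mukherjee and Sen (2017) found sharp boundaries for detecting sparse degree corrections when degrees are much larger than $\log n$. Gangrade et al. (2018) tested for $s$ label changes from a given two-block partition. They found a transition at $s=\sqrt n$ and determined the required signal-to-noise ratio up to constant factors. In our problem no partition is given, and a mixed node can have the same degree distribution as a pure one. For independent observations, sparse mixture detection is well understood (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014; Arias-Castro and Wang, 2015).

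We show that the network problem has the same threshold as an idealized independent problem, in which each node's edge counts to the true communities are observed and all parameters are known. This gives the critical number of mixed nodes up to a constant factor, from large constant degree to dense networks. At diverging sublogarithmic degrees we also obtain the exact limiting error. To our knowledge the threshold was not previously known.

Section 2 sets up the model and Section 3 describes the test. Section 4 states the results, Section 5 evaluates them in examples, and Section 6 discusses their limits. Proofs are in the supplementary material that follows.

## 2 The blockmodel with few mixed nodes

### 2.1 Heterogeneous model

There are $m\ge1$ types and $K\ge2$ communities. Type $i$ has $n_i$ nodes, $n=\sum_i n_i$, and types are observed. Node $v$ has a membership vector $\pi_v$ in the probability simplex of $\mathbb R^K$. Given these vectors, the edges $Y_{uv}$, $u<v$, are independent. For $u$ of type $i$ and $v$ of type $j$,
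$$\Pr(Y_{uv}=1)=\rho\,\pi_u^TS_{ij}\pi_v ,$$
where $S_{ji}=S_{ij}^T\in[0,1]^{K\times K}$ and $\rho\le1$. This is the model of Huang et al. (2020) with the pair-specific labels summed out. We call $d=n\rho$ the degree.

Memberships are independent across nodes. A *pure* node of type $i$ takes the $k$th unit vector with probability $w_{ik}$. A *mixed* node of type $i$ draws its vector from a law $G_i$. We test

- $H_0$: all nodes are pure;
- $H_1$: each node of type $i$ is mixed with probability $\varepsilon_i$.

The $\varepsilon_i$ and $\rho$ may depend on $n$, and $\varepsilon=\max_i\varepsilon_i$. The *risk* of a test is the sum of its two error probabilities. Let $R_n$ be the smallest risk of any test based on $Y$ when all parameters are known.

### 2.2 Degree profiles

Call a pair $a=(j,l)$ of a type and a community a *class*, and let $J_i=\{(j,l):S_{ij}\neq0\}$. As in Abbe and Sandon (2015), we describe a node by its expected edge counts to the classes:
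$$\lambda_{ik}(j,l)=\rho\, n_jw_{jl}S_{ij}(k,l),\qquad \lambda_{i\pi}=\sum_k\pi_k\lambda_{ik},\qquad (j,l)\in J_i .$$
Let $\mathrm{Po}_\lambda$ be the product Poisson law with mean vector $\lambda$. Put
$$P_i=\sum_kw_{ik}\mathrm{Po}_{\lambda_{ik}},\qquad Q_i=\int \mathrm{Po}_{\lambda_{i\pi}}\,dG_i(\pi),\qquad \ell_i=\frac{Q_i}{P_i},\qquad g_i=\min(\varepsilon_i\ell_i,1).$$
Write $Q[f]$ for the mean of $f$ under $Q$, and $|x|$ for the sum of the coordinates of $x$. Our results are expressed through
$$I_n=\sum_i n_i\varepsilon_i\,Q_i[g_i]=\sum_in_i\sum_x\min\Big\{\frac{\varepsilon_i^2Q_i(x)^2}{P_i(x)},\ \varepsilon_iQ_i(x)\Big\}.\tag{2.1}$$

## 3 Testing procedure

The test uses $K$, $\rho$, the sets $J_i$ and the alternative $(\varepsilon_i,G_i)$. It does not use the values in $S$ or $w$.

### 3.1 Moment fit

Divide each type evenly into $N=\lceil d^3\rceil$ parts, giving folds $F_1,\dots,F_N$, and set $F_{N+1}=F_1$. In round $f$, let $W_f$ be the set of nodes outside $F_f\cup F_{f+1}$. Cluster the subgraph on $W_f$ by the method of Lemma S.3. For $v\notin W_f$ of type $i$, let $\hat X_v$ be its vector of edge counts to the estimated classes in $J_i$.

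Under $H_0$ these vectors follow, almost exactly, a mixture of $K$ Poisson laws, even if the clustering makes mistakes. We therefore estimate the mixture afresh in each round. For $|\gamma|\le2K$, let $\hat m_\gamma$ be the average of $d^{-|\gamma|}\prod_a(\hat X_v(a))_{\gamma_a}$ over the type $i$ nodes of $F_{f+1}$, where $(x)_k$ is the falling factorial. An *$\eta$-fit* for type $i$ is a probability measure $\hat\nu=\sum_{k=1}^K\hat w_k\delta_{\hat y_k}$ on $[0,1]^{J_i}$ such that
$$\Big|\int y^\gamma d\hat\nu-\hat m_\gamma\Big|\le\eta\quad\text{for all }|\gamma|\le 2K .$$
We search for weights and atoms on a grid of mesh $1/n$.

### 3.2 Cross-fitted statistic

Given a fit, define $\hat P_{fi}$ and $\hat Q_{fi}$ as in Section 2.2, with weights $\hat w_k$ and profiles $d\hat y_k$. Let
$$\hat g_{fi}(x)=\min\{\varepsilon_i\hat Q_{fi}(x)/\hat P_{fi}(x),1\}\,1\{|x|\le d^2\},$$
with $0/0=0$. Writing $i$ for the type of $v$, put
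$$T=\sum_f\sum_{v\in F_f}\big(\hat g_{fi}(\hat X_v)-\hat P_{fi}[\hat g_{fi}]\big),\qquad \hat I=\sum_f\sum_{v\in F_f}\varepsilon_i\hat Q_{fi}[\hat g_{fi}].$$
Rotating the folds is a form of cross-fitting (Chernozhukov et al., 2018).

**Algorithm 1** (Test for mixed nodes).

1. If $d>\log^2n$, keep each edge independently with probability $(\log^2n)/d$, and reset $d=\log^2n$ and $\rho=d/n$.
2. If $\sqrt n\,\varepsilon>d^3$, run round 1 with $\eta=(\varepsilon d^{3/2}/\sqrt n)^{1/2}$. Reject exactly when some type has no fit.
3. Otherwise run all rounds with $\eta=d^4/\sqrt n$. Reject exactly when some fit does not exist or $T>\hat I/2$.

Apart from the evaluation of integrals against $G_i$, the running time is polynomial in $n$.

## 4 Theoretical properties

We make the following assumptions throughout.

**Assumption 4.1.** *The quantities $m,K,S,w,G_i$ are fixed, all $w_{ik}>0$, and $n_i/n\to\zeta_i>0$. Also $d\ge1$ and $\varepsilon\le1/2$.*

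**Assumption 4.2.** *Each $S_{ij}$ is zero or has only positive entries. For each $i$, the $K$ rows of $(S_{i1},\dots,S_{im})$ are distinct.*

**Assumption 4.3.** *Each $G_i$ is invariant under permutations of the communities. With positive $G_i$-probability, $\pi^T(S_{i1},\dots,S_{im})$ differs from all $K$ rows.*

No rank condition is imposed, and link types may be absent, as in an author–conference network. Under Assumption 4.2, every symmetric Dirichlet law satisfies Assumption 4.3.

**Theorem 4.1.** *Suppose Assumptions 4.1–4.3 hold.*

*(a) If $I_n\to0$, then $R_n\to1$. If $I_n$ is bounded, then $R_n$ is bounded away from zero.*

*(b) There are constants $d_0,\varepsilon_0>0$, depending only on the fixed quantities, with the following property. If $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $I_n\to\infty$, then the risk of Algorithm 1 tends to zero.*

*Hence, for $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, we have $R_n\to0$ if and only if $I_n\to\infty$.*

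**Theorem 4.2.** *Suppose in addition that $d\to\infty$, $d=o(\log n)$ and $\varepsilon\le\varepsilon_0$. Then $R_n$ and the risk of Algorithm 1 both equal*
$$2\Phi(-\sqrt{I_n}/2)+o(1),$$
*where $\Phi$ is the standard normal distribution function.*

Now take $\varepsilon_i=s/n$ for all $i$, so that $s$ is the expected number of mixed nodes. The first corollary treats the number assumed by Huang et al. (2020).

**Corollary 4.1.** *Let $s=\sqrt n$. Then $R_n\to0$ if and only if $n\rho\to\infty$. However, if $n\rho=o(\log n)$, then under $H_1$ any node selected from the data is mixed with probability tending to zero.*

Let $s_n^*$ be the value of $s$ at which $I_n=1$. For $x\in[0,\infty)^{J_i}$, put $\mathrm{KL}(x\|\lambda)=\sum_a\{x_a\log(x_a/\lambda_a)-x_a+\lambda_a\}$ and
$$\psi_i^0(x)=\min_k\mathrm{KL}(x\|\lambda_{ik}),\qquad \psi_i^1(x)=\min_{\pi\in\operatorname{supp}G_i}\mathrm{KL}(x\|\lambda_{i\pi}).$$

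**Corollary 4.2.** *Let $d\ge d_0$ and $s\le\varepsilon_0n$. Then $R_n\to0$ if and only if $s/s_n^*\to\infty$, and $R_n\to1$ if $s/s^*_n\to0$. If $d\to\infty$ and $d=O(\log n)$, then $\log s_n^*=\Psi_n+o(d)$, where*
$$\Psi_n=\min_i\inf_x\Big\{\psi_i^1(x)+\tfrac12\big(\log n-\psi_i^0(x)\big)_+\Big\}.$$

The exponent depends on $G_i$ only through its support. It is therefore the same for every symmetric Dirichlet parameter.

## 5 Examples

### 5.1 Planted partitions

Consider block matrices of the form used in the simulations of Huang et al. (2020). Each nonzero $S_{ij}$ has diagonal entries $r_{ij}$ and off-diagonal entries $p_{ij}$. Let $w_{ik}=1/K$, and let every mixed node have membership $(1/K,\dots,1/K)$. Let $D_{ij}$ be $\rho n_j$ times the arithmetic mean of a row of $S_{ij}$. Let $e^{\kappa_{ij}}$ be the ratio of the arithmetic to the geometric mean of that row.

**Corollary 5.1.** *In this design, with sums over the types $j$ linked to $i$,*
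$$\Psi_n=\min_i\max_{0\le t\le1}\frac{t\log n-\sum_jD_{ij}(e^{t\kappa_{ij}}-1)}{1+t}.$$

If $d\to\infty$ and $d=o(\log n)$, the maximum is eventually at $t=1$, so
$$s_n^*=\sqrt n\,\exp\Big\{-\tfrac12\max_i\sum_jD_{ij}(e^{\kappa_{ij}}-1)+o(d)\Big\}.$$
For each node type, the contributions of its link types add in the exponent.

### 5.2 Two communities

Specialize to $m=1$ and $K=2$, with edge probabilities $(1\pm\theta)D/n$ and $\theta=\tanh b\in(0,1)$. Then $e^\kappa=\cosh b$ and
$$\ell(x)=\frac{(\cosh b)^{x_1+x_2}}{\cosh\{b(x_1-x_2)\}}.$$

**Corollary 5.2.** *(a) If $D\to\infty$, $D=o(\log n)$ and $0<s\le\sqrt n$, then*
$$I_n\sim\frac{s^2}{n}\,\frac{e^{D(\cosh b-1)}}{\sqrt{2\pi D\cosh b}}\sum_{k\in\mathbb Z}\frac1{\cosh(kb)}.$$
*(b) If $\liminf D\kappa/\log n>1$, then $R_n\to0$ whenever $s\to\infty$ and $s\le\varepsilon_0n$.*

The exact recovery threshold of the pure model is $D(1-e^{-\kappa})=\log n$ (Abbe et al., 2016). Since $\kappa>1-e^{-\kappa}$, part (b) applies strictly below it. For instance, take $\theta=0.8$ and $D=2.2\log n$. No method recovers all pure labels, yet $\log\log n$ mixed nodes can be detected.

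## 6 Discussion

For detecting $\sqrt n$ mixed nodes, the density condition $\rho\gg n^{-1/4}$ can be relaxed to $\rho\gg n^{-1}$ and no further. As the degree grows, the critical number falls from order $\sqrt n$ to order one. At sublogarithmic degrees, a network can show convincingly that $\sqrt n$ mixed nodes are present without revealing any of them.

We have not optimized $d_0$, and we have not determined the exact limiting risk at logarithmic degree. The test uses $G_i$ and $\varepsilon_i$, and the cost of adapting to them remains open. Degree-corrected models are not covered.

## Supplementary Material

Throughout, $n$ is large, and $c,C>0$ are constants that may change from line to line. A subscript $v$ on a quantity indexed by type refers to the type of $v$. We pass to subsequences when separating cases.

### S.1 Preliminaries

Every coordinate of a profile $\lambda$ lies in $[cd,d]$, and $|\lambda|\le d$. Hence, with $e_a$ a unit vector,
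$$\ell_i(x)\le e^{C(d+|x|)},\qquad \ell_i(x+e_a)\le C\ell_i(x).\tag{S1}$$
If each coordinate of $\lambda'$ is within a factor $1\pm\delta$ of that of $\lambda$, where $\delta\le1/2$, then
$$\mathrm{Po}_{\lambda'}(x)=\mathrm{Po}_\lambda(x)\,e^{O(\delta(d+|x|))}.\tag{S2}$$

**Lemma S.1.** $\ c\,n\varepsilon\min(1,\varepsilon e^{cd})\le I_n\le\min(n\varepsilon,\ n\varepsilon^2e^{Cd})$.

*Proof.* The upper bound follows from $g_i\le1$ and (S1). For a small constant $\gamma$, let $E$ be the set of $x$ at distance more than $\gamma d$ from every $\lambda_{ik}$. Poisson concentration gives $P_i(E)\le Ce^{-cd}$. By Assumption 4.3 it also gives $Q_i(E)\ge\gamma$ for $d\ge C$. Thus $Q_i(\ell_i>t)\ge Q_i(E)-tP_i(E)\ge\gamma/2$ for $t=ce^{cd}$. For $d\le C$, use $Q_i(\ell_i>1/2)\ge1/2$. Apply these bounds to a type with $\varepsilon_i=\varepsilon$. ∎

*Reduction to $d\le\log^2n$.* If $d\ge\log^2n$, Lemma S.1 gives $cn\varepsilon\min(1,n\varepsilon)\le I_n\le n\varepsilon$. Under $H_1$ no node is mixed with probability at least $e^{-2n\varepsilon}$. Hence $R_n\ge e^{-2n\varepsilon}$, which proves Theorem 4.1(a) in this range. Thinning to $d=\log^2n$ preserves both the model and the condition $I_n\to\infty$. We therefore assume $d\le\log^2n$ in Sections S.1–S.5.

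**Lemma S.2.** *Let $X$ be a sum of independent Bernoulli variables with success probabilities at most $\rho$ and total mean $\mu\in[cd,d]$. Then $\mathbb E(X)_k=\mu^k(1+O(k^2/n))$. For $k\le d^2$, $\Pr(X=k)=\mathrm{Po}_\mu(k)(1+O(d^4/n))$.*

*Proof.* Let $\sigma_k$ be the $k$th elementary symmetric polynomial. The ratio $k!\sigma_k(t)/(\sum t_u)^k$ is the probability that $k$ independent draws with weights $t_u$ are distinct. It is therefore $1-O(k^2\max t_u/\sum t_u)$. Now use $\mathbb E(X)_k=k!\sigma_k(p)$ and $\Pr(X=k)=\sigma_k(p/(1-p))\prod(1-p_u)$. ∎

### S.2 Proof of Theorem 4.1(a)

We use a truncated second moment, as is usual in sparse detection. The labels cannot simply be revealed, because that would expose the mixed nodes. The construction below amounts to also giving each mixed node a decoy label, drawn from its null posterior given its edges.

Assume $I_n$ is bounded, and let constants depend on the bound. Put $\beta=d(1+n\varepsilon)/\sqrt n$. By Lemma S.1, either $n\varepsilon\le CI_n$ or $n\varepsilon^2\le CI_ne^{-cd}$. Hence
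$$\beta=O(1),\qquad\text{and }\beta\to0\text{ if }I_n\to0\text{ or }d\to\infty.\tag{S3}$$

Replace each Bernoulli($p$) edge by a Poisson($p$) number of edges, giving a multigraph $A$ (cf. Janson, 2010). The squared Hellinger distance between Bernoulli($p$) and Bernoulli($1-e^{-p}$) is $O(p^3)$, and $n^2\rho^3\to0$. So the simple graph underlying $A$ is within $o(1)$ of $Y$ in total variation, under either hypothesis. It suffices to bound the risk of tests based on $A$.

Fix $1\le h\le\log n$ and put
$$r=h(1+n\varepsilon),\qquad \tau=h/\sqrt n,\qquad\Delta=h^2\beta .$$
Then $r/n=O(\tau)$ and $rd\tau+\rho r^2=O(\Delta)$. For a class $a=(j,l)$, let $\bar n_a=n_jw_{jl}$.

**Step 1: one node.** Let $|U|\le2r$. Fix pure labels outside $U$, with class sizes $\bar n_a(1+O(\tau))$. Consider a pattern of edges from a node $v\in U$ of type $i$ to $U^c$, with class counts $x$. Given $\pi_v=\pi$, the rate to a node of class $a$ is $\lambda_{i\pi}(a)/\bar n_a$. The pattern therefore has probability $\mathrm{Po}_{\lambda_{i\pi}}(x)e^{O(d\tau)}$ times a factor free of $\pi$. Averaging over $\pi$ gives
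$$\ell_i(x)\Pr(\text{pattern}\mid v\text{ pure})=e^{O(d\tau)}\Pr(\text{pattern}\mid v\text{ mixed}).\tag{S4}$$

Let $Q_i'$ be the law of $x$ when $v$ is mixed. Apply (S2) on $|x|\le\log^3n$ and a Poisson tail bound elsewhere. This gives $Q_i'[g_i]\le q_i$ for a deterministic $q_i=\min\{1,(1+o(1))Q_i[g_i]+n^{-2}\}$. Thus $\sum_v\varepsilon_vq_v\le I_n+o(1)$. By Markov's inequality and (S1),
$$Q_i'(\varepsilon_i\ell_i>1)\le q_i':=\min(q_i,\varepsilon^2e^{Cd}).$$
For pure $v$, (S4) now yields
$$e^{-Cd\tau}\varepsilon_i(1-q_i')\le\mathbb E\,g_i(x)\le e^{Cd\tau}\varepsilon_i,\qquad \mathbb E\,g_i(x)^2\le e^{Cd\tau}\varepsilon_iq_i.\tag{S5}$$

**Step 2: a minorant of the alternative.** Work under $H_0$, and let $X_v$ count the edges from $v$ to the true classes. For $|M|\le r$, let $E_M$ be the event that every class $a$ has within $h\sqrt n+r$ of $\bar n_a$ members outside $M$. This event depends only on labels outside $M$ and has probability at least $1-C/h^2$. Define
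$$L=e^{-C_0\Delta}\sum_{|M|\le r}1_{E_M}\,1\{M\text{ spans no edge}\}\prod_{v\in M}g_v(X_v)\prod_{v\notin M}(1-\varepsilon_v).$$
We claim that, for a large enough constant $C_0$,
$$\mathbb E_0[L\,\varphi(A)]\le\mathbb E_1\varphi(A)\quad\text{for all }\varphi\ge0.\tag{S6}$$

Consider the term indexed by $M$. When $M$ spans no edge, the $X_v$ with $v\in M$ do not involve the labels in $M$. Bound $g_v$ by $\varepsilon_v\ell_v$, and bound the null probability of having no edge inside $M$ by one. Sum over the labels in $M$ and apply (S4) to each of its nodes. This makes them mixed, at a cost of $e^{O(rd\tau)}$. Under $H_1$, the set $M$ spans no edge with probability at least $e^{-\rho r^2}$, whatever the memberships. So the term contributes at most $\mathbb E_1[\varphi(A);\text{ the mixed set is }M]$. Summing over $M$ proves (S6).

In particular $\mathbb E_0L\le1$, and every test $\varphi$ has risk at least $\mathbb E_0[\varphi+L(1-\varphi)]$. Therefore
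$$R_n\ge\mathbb E_0\min(1,L)-o(1).\tag{S7}$$

**Step 3: the first moment.** Given all labels, $M$ spans no edge with probability at least $e^{-\rho r^2}$, independently of the edges leaving $M$. By (S5),
$$\mathbb E_0L\ge e^{-C\Delta}(1-C/h^2)\sum_{|M|\le r}\prod_{v\in M}\varepsilon_v(1-q_v')\prod_{v\notin M}(1-\varepsilon_v).$$
Without the size restriction, the sum equals $\prod_v(1-\varepsilon_vq_v')$. Its normalized terms form a product law with $\mathbb E|M|\le n\varepsilon$. Markov's inequality then gives, for large $h$,
$$\mathbb E_0L\ge(1-C/h)\exp\Big(-C\Delta-2\sum_v\varepsilon_vq_v'\Big).\tag{S8}$$

**Step 4: the second moment.** Fix $M,M'$ and put $U=M\cup M'$. Drop the no-edge indicators. Of $E_M\cap E_{M'}$, keep only the implied bound on class sizes outside $U$. If $U$ spans $k$ edges, (S1) allows us to delete them from the arguments of the $g_v$ at a cost of $C^{4k}$. Given the labels, $k$ is Poisson with mean at most $2\rho r^2$ and is independent of the other edges. The expected cost is thus $e^{O(\Delta)}$.

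Given the labels outside $U$, the remaining counts are independent across $v\in U$. By (S5),
$$\mathbb E_0L^2\le e^{C\Delta}\prod_v\big\{(1-\varepsilon_v)^2+2\varepsilon_v(1-\varepsilon_v)+\varepsilon_vq_v\big\}\le e^{C\Delta+I_n+o(1)}.\tag{S9}$$

**Step 5: conclusion.** By Cauchy–Schwarz,
$$\mathbb E_0\min(1,L)\ge\mathbb E_0\frac{L}{1+L}\ge\frac{(\mathbb E_0L)^2}{\mathbb E_0L+\mathbb E_0L^2}.$$
For a large constant $h$, this is bounded away from zero by (S3), (S8) and (S9). If $I_n\to0$, let $h\to\infty$ so slowly that $\Delta\to0$. Then $\mathbb E_0(L-1)^2\to0$, and (S7) gives $R_n\to1$. ∎

### S.3 Clustering and moment fitting

Put $\delta_n=\varepsilon+e^{-cd}+n^{-1/3}$. The next lemma combines spectral clustering with refinement on fresh edges, as in Lei and Zhu (2017).

**Lemma S.3.** *Let $d\ge d_0$ and $\varepsilon\le\varepsilon_0$. Let $W$ be a fixed set containing at least half of each type. There is a polynomial-time algorithm, using only the subgraph on $W$, the types, $K$ and $\rho$, that divides each type in $W$ into $K$ classes with the following property. Under either hypothesis, with probability $1-O(n^{-1/2})$, all but $Cn\delta_n$ nodes of $W$ are pure and correctly classified, after renaming classes within types.*

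*Proof.* We use Theorem 2.1 of Le et al. (2017). Consider a graph on $n'$ nodes with independent edges of maximal probability $p$. With probability at least $1-1/n'$, deleting the edges at any set of at most $10/p$ nodes gives an adjacency matrix $Y'$ with $\|Y'-\mathbb EY\|\le C(\sqrt{n'p}+\sqrt{d'})$. Here $d'$ is the largest remaining degree.

Split each type in $W$ evenly among three sets $U_1,U_2,U_3$. By Hoeffding's inequality, we may condition on memberships for which the class sizes and the number of mixed nodes in each part are within $n^{2/3}$ of their means.

In the subgraph on $U_1$, the number of nodes of degree above $2d$ has mean at most $ne^{-d/3}\le5/\rho$. Its variance is $O(nd)$ by the Efron–Stein inequality. So it exceeds $10/\rho$ with probability $O(d^3/n)$. Delete the edges at these nodes, and let $\hat\Omega$ be the best rank-$mK$ approximation of the resulting matrix.

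The matrix $\Omega=(\rho\pi_u^TS_{ij}\pi_v)$ has rank at most $mK$, so the quoted theorem gives $\|\hat\Omega-\Omega\|_F^2\le Cd$. Form $\Omega^\circ$ by assigning arbitrary pure labels to the mixed nodes. Then
$$\|\hat\Omega-\Omega^\circ\|_F^2\le C\delta d^2,\qquad\delta=1/d+\varepsilon+n^{-1/3}.$$

Within each type, choose the $K$ rows of $\hat\Omega$ that serve best as $K$-means centers. Their cost is within a factor of four of the optimum. Rows of $\Omega^\circ$ of the same type and different labels are at squared distance at least $cd^2/n$. Hence all but $C\delta n$ nodes receive a center within a third of this separation distance from their true row. Every class has at least $cn$ members, so for small $\delta$ these nodes are correctly clustered. Block averages of $\hat\Omega/\rho$ then give an estimate $\hat S=S+O(\sqrt\delta)$.

Next classify $U_2$ from its edges to $U_1$, then $U_3$ from its edges to $U_2$, and finally $U_1$ anew from its edges to $U_3$. At each step, compute a node's edge densities to the current classes, divide by $\rho$, and choose the nearest row of $(\hat S_{i1},\dots,\hat S_{im})$. Each step uses fresh edges. For a pure node, the conditional mean of the density vector is within $O(\delta)$ of its true row. By Bernstein's inequality, pure nodes are misclassified independently with probability at most $Ce^{-cd}$. Hoeffding's inequality bounds the number of errors at each step by $Cne^{-cd}+n^{2/3}$. ∎

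The polynomial argument in the next lemma is standard for finite mixtures (see Wu and Yang, 2020).

**Lemma S.4.** *Let $\nu_0=\sum_{k=1}^Kw_k\delta_{y_k}$ be a probability measure on a unit cube, with weights and pairwise distances at least $c$. Let $\nu_1$ be another probability measure on the cube, and let $t\le1/2$. Suppose the moments of order at most $2K$ of $\hat\nu=\sum_{k=1}^K\hat w_k\delta_{\hat y_k}$ are within a sufficiently small $\eta$ of those of $(1-t)\nu_0+t\nu_1$.*

*(a) If $\nu_1$ gives mass at least $c$ to points at distance at least $c$ from every $y_k$, then $t\le C\eta$.*

*(b) If $t\le\eta$, then $|\hat w_k-w_k|+\|\hat y_k-y_k\|\le C\eta$ after reordering.*

*Proof.* The nonnegative polynomial $H(y)=\prod_k\|y-\hat y_k\|^2$ has $\hat\nu[H]=0$. Hence $\nu_0[H]+t\nu_1[H]\le C\eta$. Each $y_k$ is therefore close to an atom of $\hat\nu$. By separation this matching is one-to-one, and then $\|\hat y_k-y_k\|^2\le C\eta$. It follows that $H$ is bounded below on the set in (a), which proves (a).

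For (b), multiply $\prod_{l\ne k}\|y-y_l\|^2$ by an affine function. This gives a polynomial of degree at most $2K-1$ with any prescribed value and gradient at $y_k$, and with zero value and gradient at the other $y_l$. Compare its integrals under $\hat\nu$ and $\nu_0$ by Taylor's formula. Value one and gradient zero give $\hat w_k-w_k=O(\eta)$. Value zero and unit gradients give $\hat w_k(\hat y_k-y_k)=O(\eta)$. ∎

### S.4 Proof of Theorem 4.1(b)

Fix a round $f$, and condition on the memberships and edges within $W_f$. The vectors $\hat X_v$, $v\notin W_f$, are then independent. Given $\pi_v=\pi$, the coordinates of $\hat X_v$ are independent Bernoulli sums with mean vector $\tilde\lambda_{i\pi}=\sum_k\pi_k\tilde\lambda_{ik}$.

Suppose the clustering succeeds and the true class sizes in $W_f$ are within $n^{2/3}$ of their means. After renaming coordinates, which does not affect the test,
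$$\tilde\lambda_{ik}=\lambda^\circ_{ik}(1+O(\delta_n)),\qquad \lambda_{ik}^\circ:=(1-2/N)\lambda_{ik}.$$
Let $\nu_0$ and $\nu_1$ be the laws of $\tilde\lambda_{i\pi}/d$ for pure and mixed nodes. They satisfy the separation conditions of Lemma S.4 when $1/d_0$ and $\varepsilon_0$ are small.

Let $\iota=0$ under $H_0$ and $\iota=1$ under $H_1$. By Lemma S.2, $\hat m_\gamma$ estimates the corresponding moment of $(1-\iota\varepsilon_i)\nu_0+\iota\varepsilon_i\nu_1$ with bias $O(1/n)$ and variance $O(N/n)$.

**Case 1: $\sqrt n\varepsilon>d^3$.** Here $\sqrt n\varepsilon\to\infty$. Otherwise $d$, and by Lemma S.1 also $I_n$, would be bounded along a subsequence. It follows that $\sqrt{N/n}\ll\eta\ll\varepsilon$ and $\eta\to0$. Under $H_0$, rounding $\nu_0$ to the grid gives a fit with probability tending to one. Under $H_1$, with probability tending to one, a fit for a type with $\varepsilon_i=\varepsilon$ would contradict Lemma S.4(a).

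**Case 2: $\sqrt n\varepsilon\le d^3$.** Now $d\to\infty$ by Lemma S.1. Steps 1–3 below use only $d\to\infty$ and $I_n\ge c$, so that they also apply in Section S.5. For every fixed $k$, Lemma S.1 and $d\le\log^2n$ give
$$d^kn\varepsilon^2=o(I_n),\qquad d^k\delta_n\to0.\tag{S10}$$

*Step 1: the fitted laws.* Define $P_i^\circ,Q_i^\circ$ from $\lambda^\circ$ and $\tilde P_i,\tilde Q_i$ from $\tilde\lambda$, as in Section 2.2. Put
$$g_i^\circ=\min(\varepsilon_iQ_i^\circ/P_i^\circ,1)\,1\{|x|\le d^2\}.$$
On $|x|\le d^2$, (S2) shows that $P_i^\circ/P_i$ and $Q_i^\circ/Q_i$ are $1+O(1/d)$. By (S1), the terms of (2.1) with $|x|>d^2$ sum to $o(n\varepsilon^2)$. Hence
$$\sum_in_i\varepsilon_iQ_i^\circ[g_i^\circ]\sim I_n,\qquad (P_i^\circ+\varepsilon_iQ_i^\circ)[(g_i^{\circ})^2]\le2\varepsilon_iQ_i^\circ[g_i^\circ]\le CI_n/n.\tag{S11}$$

Let $\mathcal G_f$ be generated by the memberships and edges within $W_f\cup F_{f+1}$. Call round $f$ *good* if the clustering and class-size events above hold and all moment errors are at most $\eta/2$. This event belongs to $\mathcal G_f$. By Chebyshev's inequality, all rounds are good except with probability $O(N^2/(n\eta^2))+o(1)=o(1)$.

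Since $\varepsilon=o(\eta)$, fits exist in every good round. Apply Lemma S.4(b), (S2) and the exchangeability of $G_i$. On $|x|\le d^2$ they give
$$\hat P_{fi}/\tilde P_i,\ \hat Q_{fi}/\tilde Q_i=1+O(d^2\eta),\qquad \hat g_{fi}=g_i^\circ(1+O(d^2\delta_n)).\tag{S12}$$
In particular $\hat I/I_n\to1$ in probability.

*Step 2: the centering.* Let $T_f$ be the contribution of round $f$ to $T$. By Lemma S.2, in a good round the conditional law of $\hat X_v$ on $|x|\le d^2$ is
$$\{(1-\iota\varepsilon_i)\tilde P_i+\iota\varepsilon_i\tilde Q_i\}(1+O(d^4/n)).$$
Also $\hat P_{fi}[\hat g_{fi}]\le\varepsilon$. When all rounds are good, (S12) gives
$$\sum_f\mathbb E[T_f\mid\mathcal G_f]=\iota I_n(1+o(1))+O(\sqrt n\,\varepsilon d^6+n\varepsilon^2)=\iota I_n+o(I_n),$$
where the last step uses (S10).

*Step 3: removing the estimated labels.* For $v\in F_f$, let $X_v^\circ$ count its edges to the true classes of pure nodes in $W_f$. Let $\Pi$ record all memberships and which nodes are mixed. Put
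$$\xi_v=g_v^\circ(X_v^\circ),\qquad\mu_v=\mathbb E[\xi_v\mid\Pi],\qquad\bar\mu_v=\mathrm{Po}_{\lambda^\circ_{i\pi_v}}[g_v^\circ],\qquad V_v=\xi_v-\mu_v+\bar\mu_v .$$
Then $\mathbb E[V_v\mid\mathcal G_f]=\mathbb E\bar\mu_v=\mathbb EV_v$. Decompose
$$Z_v:=\hat g_{fi}(\hat X_v)-V_v=\{\hat g_{fi}(\hat X_v)-g_i^\circ(\hat X_v)\}+\{g_i^\circ(\hat X_v)-g_i^\circ(X^\circ_v)\}+\{\mu_v-\bar\mu_v\}.$$
In a good round, the first and third terms have conditional second moment $O(d^4\delta_n^2I_n/n)$. This follows from (S2), Lemma S.2, (S11), (S12) and Jensen's inequality.

The second term vanishes unless $v$ is adjacent to one of the $O(n\delta_n)$ mixed or misclassified nodes $u\in W_f$. If $u$ lies in estimated class $a$ and $|x|\le d^2$, then
$$\Pr(Y_{uv}=1,\hat X_v=x\mid\mathcal G_f,\pi_v)\le C\rho\,\mathrm{Po}_{\lambda^\circ_{i\pi_v}}(x-e_a)\le \frac{Cd^2}{n}\mathrm{Po}_{\lambda^\circ_{i\pi_v}}(x).$$
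The final bound also holds for $X_v^\circ$. For pure $u$, use its true class. For mixed $u$, the edge $Y_{uv}$ is conditionally independent of $X^\circ_v$. Summing over $u$ and $x$ with (S11), we obtain
$$\mathbb E[Z_v^2\mid\mathcal G_f]\le Cd^4\delta_nI_n/n.$$

Within a fold, the $Z_v$ are conditionally independent. Apply the variance bound within each good round and the triangle inequality across rounds. The conditionally centered $Z_v$ then sum to $O_P\big((Nd^4\delta_nI_n)^{1/2}\big)=o_P(I_n)$. With Step 2, this gives
$$T=\iota I_n+\sum_v(V_v-\mathbb EV_v)+o_P(I_n).\tag{S13}$$

*Step 4: the variance.* Given $\Pi$, the variables $\xi_u$ and $\xi_v$ share at most the edge $Y_{uv}$. Their covariance is therefore at most $(a_{uv}+a_{vu})/2$, where $a_{uv}=\operatorname{Var}\mathbb E[\xi_u\mid Y_{uv}]$. Projections on different edges are orthogonal, so $\sum_va_{uv}\le\operatorname{Var}\xi_u$. The $\bar\mu_v$ are independent. The law of total variance gives
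$$\operatorname{Var}\sum_vV_v\le2\sum_v\mathbb E\xi_v^2+\sum_v\mathbb E\bar\mu_v^2\le CI_n+o(1).$$
Here we used (S11), and atypical class sizes have probability $O(e^{-cn^{1/3}})$. When $I_n\to\infty$, (S13) shows that $T/\hat I\to\iota$ in probability. ∎

### S.5 Proof of Theorem 4.2

Every test has risk in $[R_n,2-R_n]$. By Theorem 4.1 we may therefore assume $I_n\to I\in(0,\infty)$. Lemma S.1 gives $dn\varepsilon^2\to0$, so (S13) applies. Since $e^{Cd}=n^{o(1)}$, both $\varepsilon e^{Cd}$ and $n\varepsilon^3e^{Cd}$ tend to zero.

**Limit law of $T$.** The bounds (S1) also hold for $\ell_i^\circ=Q_i^\circ/P_i^\circ$. Hence $\mathbb E[\xi_v^k\mid\Pi]\le\varepsilon^ke^{Cd}$ for $k\le3$, and $\bar\mu_v\le\varepsilon e^{Cd}$. For pure $v$, the inequality $P_i^\circ[g_i^\circ]\le\varepsilon$ gives $\bar\mu_v\le C\varepsilon$. It also gives $\mu_v\le C\varepsilon$ when class sizes are typical. There are $O_P(n\varepsilon)$ mixed nodes, so
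$$\operatorname{Var}\sum_v\bar\mu_v\to0,\qquad\sum_v\mu_v^2=o_P(1),\qquad\sum_v\mu_v=O_P(n\varepsilon).$$
Moreover,
$$0\le\varepsilon_iQ_i^\circ[g_i^\circ]-P_i^\circ[(g_i^{\circ})^2]\le\varepsilon^3P_i^\circ[(\ell_i^{\circ})^3]=o(1/n).$$
With (S11), this gives $\sigma^2:=\sum_v\operatorname{Var}(\xi_v\mid\Pi)\to I$ in probability.

Condition on $\Pi$, and put $\bar\xi_v=\xi_v-\mu_v$ and $W=\sum_v\bar\xi_v$. Let $\xi_u^{-v}$ be $\xi_u$ computed with the edge $uv$ deleted. Write
$$W=W^{(v)}+\bar\xi_v+r_v,\qquad r_v=\sum_{u\ne v}(\xi_u-\xi_u^{-v}).$$
Then $W^{(v)}$ is independent of $\bar\xi_v$, and $|r_v|\le C\sum_uY_{uv}\xi_u^{-v}$ by (S1). Each $\xi_u^{-v}$ is independent of the edges at $v$ and has mean at most $2\mu_u$. Likewise $\mathbb E|\bar\xi_v|Y_{uv}\le C\rho\mu_v$. Therefore
$$\sum_v\mathbb E|\bar\xi_vr_v|\le C\rho\Big(\sum_v\mu_v\Big)^2=O_P(dn\varepsilon^2)=o_P(1).$$

Uniformly over functions $\phi$ with $|\phi'|,|\phi''|\le1$, Taylor's formula now gives
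$$\mathbb E\,W\phi(W)=\sum_v\mathbb E\bar\xi_v^2\ \mathbb E\phi'(W^{(v)})+O\Big(\sum_v\mathbb E|\bar\xi_v|^3+\sum_v\mathbb E|\bar\xi_vr_v|\Big)=\sigma^2\mathbb E\phi'(W)+o_P(1).$$
The last equality uses $\mathbb E|W-W^{(v)}|\le\varepsilon e^{Cd}$. By Stein's characterization of the normal law, $W\Rightarrow N(0,I)$. Thus $T\Rightarrow N(\iota I,I)$ by (S13), and the risk of Algorithm 1 tends to $2\Phi(-\sqrt I/2)$.

**Matching lower bound.** Return to Section S.2, computing $T$ from the simple graph underlying $A$. By (S3), we may let $h\to\infty$ with $\Delta\to0$. Now $\sum_v\varepsilon_vq_v'\le n\varepsilon^3e^{Cd}\to0$. Hence $\mathbb E_0L\to1$ and $\mathbb E_0L^2\le e^I+o(1)$. Because $\mathbb E_0L\to1$, (S6) is an equality up to $o(1)$ for uniformly bounded $\varphi$.

Let $Z\sim N(0,I)$ and $\phi_B(t)=\min(e^{t-I/2},B)$. The two limit laws of $T$ give
$$\mathbb E_0[L\phi_B(T)]\to\mathbb E[e^{Z-I/2}\phi_B(Z)],\qquad \mathbb E_0\phi_B(T)^2\to\mathbb E\phi_B(Z)^2 .$$
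Since $\mathbb Ee^{2Z-I}=e^I$,
$$\limsup_n\mathbb E_0\{L-\phi_B(T)\}^2\le\mathbb E\{e^{Z-I/2}-\phi_B(Z)\}^2 .$$
The right side tends to zero as $B\to\infty$. By (S7),
$$\liminf_n R_n\ge\mathbb E\min(1,e^{Z-I/2})=2\Phi(-\sqrt I/2).\qquad∎$$

### S.6 Proofs of the corollaries

*Proof of Corollary 4.1.* Lemma S.1 gives $c\min(\sqrt n,e^{cd})\le I_n\le e^{Cd}$, so the first claim follows from Theorem 4.1.

For the second, changing the membership of $v$ changes the likelihood by a factor of at most $e^{C(d+\deg v)}$. Hence $\Pr(v\text{ mixed}\mid Y)\le2n^{-1/2}e^{C(d+\deg v)}$. For fixed $\delta>0$,
$$\Pr(\deg v\ge\delta\log n)\le\{ed/(\delta\log n)\}^{\delta\log n}=o(1/n).$$
So the largest of these posterior probabilities tends to zero in probability. ∎

*Proof of Corollary 4.2.* For $t\ge1$ we have $tI_n(s)\le I_n(ts)\le t^2I_n(s)$. With Theorem 4.1, this proves the statements about $s/s_n^*$.

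Let $\psi_i(x)$ be the expression minimized in $\Psi_n$. Taking $x$ to be a mixed profile shows that $\Psi_n\le\frac12\log n$. We have $\psi_i^0-\psi_i^1\le C(d+|x|)$ and $\psi_i^1\ge|x|\log(|x|/d)-|x|$. So $\psi_i>\frac12\log n$ for $|x|>C'd$, and the infimum can be restricted to $|x|\le C'd$.

By Stirling's formula, on $|x|\le d^2$,
$$P_i(x)=e^{-\psi_i^0(x)+O(\log d)},\qquad Q_i(x)\le e^{-\psi_i^1(x)}.$$
On $|x|\le C'd$ we also have $Q_i(x)=e^{-\psi_i^1(x)+o(d)}$, because balls of fixed radius centered in the compact support of $G_i$ have mass bounded below. Put $u=se^{-\psi_i(x)}$. Then $\min(se^{-\psi_i^1},s^2e^{\psi_i^0-2\psi_i^1}/n)$ lies between $\min(u,u^2)$ and $\max(u,u^2)$.

Fix a small $\delta>0$. If $\log s=\Psi_n-\delta d$, the $d^{O(1)}$ terms of (2.1) with $|x|\le d^2$ are each at most $d^Ce^{-\delta d}$. The remaining terms sum to $o(s^2/n)$, so $I_n\to0$. If $\log s=\Psi_n+\delta d$, round a minimizer to an integer vector. This changes $\psi_i$ by $o(d)$, and the corresponding term diverges. ∎

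*Proof of Corollary 5.1.* Let $x_j$ be the block of $x$ belonging to type $j$. Averaging over $k$ gives
$$\psi_i^0(x)\le\psi_i^1(x)+\sum_j\kappa_{ij}|x_j|,$$
with equality when every block is constant. Making the blocks constant therefore does not decrease $\psi_i^0-\psi_i^1$. By convexity it does not increase $\psi_i^1$. Also
$$\psi_i=\max_{0\le t\le1}\frac{\psi_i^1+t\{\log n-(\psi_i^0-\psi_i^1)\}}{1+t}.$$
So we may take $x_{jl}=y_jD_{ij}/K$. The numerator becomes
$$t\log n+\sum_jD_{ij}(y_j\log y_j-y_j+1-t\kappa_{ij}y_j).$$
The ratio is convex in $y$ and affine in $t/(1+t)$. The minimax theorem lets us minimize over $y$ first, and the minimum is at $y_j=e^{t\kappa_{ij}}$. ∎

*Proof of Corollary 5.2.* (a) We have $0\le\ell-\min(\ell,1/\varepsilon)\le\varepsilon\ell^2$ and $\varepsilon Q[\ell^2]\le n^{-1/2}e^{CD}\to0$. Since $Q[\ell]\ge1$, it follows that $I_n\sim(s^2/n)Q[\ell]$. Exponential tilting gives
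$$Q[\ell]=e^{D(\cosh b-1)}\,\mathbb E\frac1{\cosh\{b(Z_1-Z_2)\}},$$
where $Z_1,Z_2$ are independent Poisson variables with mean $(D\cosh b)/2$. The local limit theorem for $Z_1-Z_2$ and dominated convergence give the formula.

(b) Under $Q$,
$$\log\ell\ge\kappa|x|-b|x_1-x_2|=\kappa D-O_P(\sqrt D).$$
So $Q(\ell\ge n)\to1$ and $I_n\sim s$ for $s\ge1$. Apply Theorem 4.1(b). ∎
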